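# The Exact List Size for Sparse Signal Recovery from Vector Correlations, Attained by Bit-wise MAP Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bit-wise maximum a posteriori (B-MAP) proxy of Chae and Hong selects support indices greedily from vector correlations. When there are too few measurements for one greedy run, several runs can produce a list of candidate supports. We ask how long this list must be, and whether another use of vector correlations could shorten it. We answer both questions for Gaussian matrices, every sparsity-level $1\ll K\ll N$, every fixed signal-to-noise ratio, and every bounded distribution of the non-zero values. The minimum list size is $\binom NK^{E+o(1)}$ with an explicit exponent $E$, and a randomized selection from the B-MAP ranking attains it. The converse is unconditional. It allows each run unlimited computation and $o(M)$ adaptive products with the measurement matrix and its transpose, where $M$ is the number of measurements. We also determine the exponent for every level of partial recovery.

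## I. Introduction

Consider the recovery of a $K$-sparse signal $\mathbf x\in\mathbb R^N$ from noisy linear measurements
$$\mathbf y=\mathbf A\mathbf x+\mathbf z,\tag{1}$$
where $\mathbf A$ is an $M\times N$ Gaussian matrix. Write $\ell=\ln(N/K)$. For a binary signal of vanishing density, almost all of the support is identifiable from $2K\ell/\ln(1+\mathsf{SNR})$ measurements, whereas approximate message passing (AMP) needs $2(1+1/\mathsf{SNR})K\ell$ [2]. Recovery between these thresholds is believed to be computationally hard. Evidence of such a gap comes from the geometry of the likelihood [3] and from low-degree polynomials [4].

Greedy algorithms build the support one index at a time. Orthogonal matching pursuit (OMP) succeeds with about $2K\ln(N-K)$ measurements at high SNR [5], [6]. Since one wrong selection is fatal, multipath matching pursuit [7] follows several paths and keeps the best. Its guarantees use restricted isometry conditions and do not determine how many paths a given $M$ requires.

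Another approach derives the selection rule from a probabilistic model [8]. Chae and Hong [1] observed that the best single selection maximizes a bit-wise posterior probability. Through Jensen's inequality, they replaced this probability by the *B-MAP proxy*, which is computed from vector correlations, and they suggested combining it with list decoding. However, the optimality of the exact posterior says nothing about the proxy. This raises our question: *how long a list does the B-MAP proxy need, and can any other rule based on vector correlations do with a shorter one?*

In this paper, we determine the exponent of the list size. Let $M\sim2\alpha K\ell$, and let the noise energy be about $\eta K$. Let $w(u)$, $0<u<1$, describe the squared non-zero values in decreasing order. The minimum size of a list containing the support is $\binom NK^{E+o(1)}$, where
$$E=\int_0^1\left(1-\frac{\alpha\,w(u)}{\eta+\int_u^1w}\right)_+du.\tag{2}$$
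Theorem 1 attains (2) with the B-MAP proxy, using $O(K)$ matrix-vector products per run. Theorem 2 shows that no choice of runs with $o(M)$ products each has a smaller exponent. The order $o(M)$ is best possible, since $M$ products reveal the whole matrix.

The closest converse known to us is that of Celentano, Montanari and Wu [9], extended in [10]. It shows that AMP is optimal among Lipschitz first-order methods, for a single run with a fixed number of iterations and $M$ proportional to $N$. In the sparse regime, Theorem 2 allows arbitrary measurable updates, $o(M)$ iterations and exponentially many runs, and it gives the exact cost of going below the AMP threshold. For binary signals between the two thresholds, (2) equals the barrier height of the limiting replica potential in [2]. For general signals there may be several barriers, and we show that their heights add.

Several ingredients come from earlier work. Randomized pursuit appears in [11], and sampling by rank in [12]. The ratio in (2) is the usual signal-to-interference ratio of successive cancellation [13], [14]. Matrix-vector query models are studied in [15], [16], and truncated likelihood ratios are used for query lower bounds in [15]. We also use the Gaussian conditioning method of [17], [18]. The main new step is a chain of changes of measure, each made just before a query that has located part of the support is answered.

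Section II gives the model and the list framework. Section III presents the algorithm and its guarantee, and Section IV proves the converse. Section V treats binary signals and advanced greedy algorithms. Section VI evaluates the exponent, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. The columns of $\mathbf A$ are $\mathbf a_j$, and $\mathbf A_{|\mathcal I}$ consists of the columns outside $\mathcal I$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_{\mathcal S}$ is the indicator of a set $\mathcal S$. The projections onto a subspace $V$ and its orthogonal complement are $\mathbf P_V$ and $\mathbf P_V^\perp$. Norms are Euclidean or spectral.

The letter $C$ denotes constants depending only on $\alpha$ and $\eta$. Small parameters $\delta,\epsilon$ are fixed before $N\to\infty$, and inequalities are asserted for large $N$.

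### B. Problem Formulation

In (1), the entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/M)$ and those of $\mathbf z$ are i.i.d. $\mathcal N(0,\sigma^2)$. The non-zero values $\xi_1,\dots,\xi_K$ are independent copies of a bounded non-zero random variable $X$ with known distribution. By scaling, we take $|X|\le1$.

The value $\xi_i$ is placed at position $\pi(i)$, where $\pi:[K]\to[N]$ is a uniformly random injection. We call $i$ a *label*, and the support is $\mathcal S=\pi([K])$. The matrix, noise, values and positions are independent. We assume
$$K\to\infty,\qquad \frac KN\to0,\qquad \frac{M}{2K\ell}\to\alpha,\qquad \eta_N:=\frac{M\sigma^2}{K}\to\eta,$$
with $\alpha,\eta\in(0,\infty)$. Thus $\mathsf{SNR}\to\mathbb E[X^2]/\eta$ and $\ln\binom NK\sim K\ell$. Moreover, $K=o(M)$ and $\ln N=o(M)$.

Let $w$ be the non-increasing function on $(0,1)$ whose value at a uniform point is distributed as $X^2$. Define
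$$D(t)=\int_t^1w(u)\,du,\qquad \tau(t)=\eta+D(t),\qquad E(t)=\int_0^t\left(1-\frac{\alpha w(u)}{\tau(u)}\right)_+du.\tag{3}$$
The *distortion* of a candidate support $\hat{\mathcal S}$ is the energy that it misses:
$$d(\hat{\mathcal S})=\frac1K\sum_{j\notin\hat{\mathcal S}}x_j^2 .$$
Finding exactly the $tK$ strongest components gives distortion $D(t)+o(1)$.

In all proofs we condition on the values $\xi_i$. We use only that their empirical distribution converges to that of $X$, which holds almost surely when they are taken from one i.i.d. sequence.

### C. The List Framework

**Definition 1.** An *$(L,Q)$ list decoder* consists of $L$ runs. Each run receives $\mathbf y$, makes $Q$ successive queries, and outputs a $K$-subset of $[N]$. A *right query* $\mathbf v\in\mathbb R^N$ returns $\mathbf A\mathbf v$, and a *left query* $\mathbf u\in\mathbb R^M$ returns $\mathbf A^{\mathsf T}\mathbf u$. Each query and output is an arbitrary measurable function of $\mathbf y$, the earlier answers in the same run, and an independent random seed shared by all runs.

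One left query gives the correlations of a residual with all columns. A tree search with a prescribed branching schedule fits the definition, with one run per leaf. The final choice from the list is unrestricted and may use all of $\mathbf A$.

## III. The List B-MAP Algorithm

Let $\hat{\mathcal I}$ be the set selected before iteration $k$, and let $\mathbf r$ be the residual. With uniform priors and signal value $\beta$, the B-MAP proxy of [1, Corollary 1] is, up to a positive factor and an additive constant,
$$\gamma_j^{(k)}(\beta)=\beta\,\mathbf a_j^{\mathsf T}\mathbf r-\beta^2c_k\,\mathbf a_j^{\mathsf T}\mathbf A_{|\hat{\mathcal I}}\mathbf 1-\beta^2\left(\tfrac12-c_k\right)\|\mathbf a_j\|^2,\qquad c_k=\frac{K-k}{N-k-1}.\tag{4}$$
We let $\beta$ vary with $k$, and we select a random rank instead of the first.

> **Algorithm 1: List B-MAP**
>
> 1. **Input:** $\mathbf A$, $\mathbf y$, $K$, the distribution of $X$, and the list size $L$.
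> 2. **Initialization:** Draw $K$ independent copies of $X$ and order them as $|\beta_1|\ge\dots\ge|\beta_K|$.
> 3. **Iteration:** In each of $L$ independent runs, start from $\hat{\mathcal I}=\emptyset$ and $\mathbf r=\mathbf y$. For $k=1,\dots,K$:
>    - Rank the indices $j\notin\hat{\mathcal I}$ by decreasing $\gamma^{(k)}_j(\beta_k)$.
>    - Draw a rank $b$ with probability proportional to $1/(K+b)$.
>    - Add the index $j$ of rank $b$ to $\hat{\mathcal I}$, and replace $\mathbf r$ by $\mathbf r-\beta_k\mathbf a_j$.
> 4. **Output:** The $L$ supports. The final estimate is the one with the smallest $\|\mathbf r\|$.

The *nominal version* replaces $\|\mathbf a_j\|^2$ in (4) by its mean $1$. It is an $(L,2K+1)$ list decoder: it queries $\mathbf A\mathbf 1$ once, and then makes one left query and reads one column per iteration.

**Theorem 1.** *Let $0<t\le1$ and $\liminf \ln L/(K\ell)>E(t)$. With probability tending to one, the list of Algorithm 1, in either version, contains a candidate of distortion at most $D(t)+o(1)$. For $t=1$, it contains $\mathcal S$ itself.*

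Both theorems rely on one event that does not depend on the decoder. Fix an integer $p\ge0$. Let $\mathbf g_1,\dots,\mathbf g_p$ be independent auxiliary $\mathcal N(0,\mathbf I/M)$ vectors, and put
$$\mathbf B=\left[\mathbf a_{\pi(1)},\dots,\mathbf a_{\pi(K)},\ \mathbf z/\sqrt{K\eta_N},\ \mathbf g_1,\dots,\mathbf g_p\right].$$

**Lemma 1.** *There are a sequence $\rho_N\to0$ and an event $\mathcal G$ of probability tending to one on which the following hold.*

**(G1)** $\|\mathbf B^{\mathsf T}\mathbf B-\mathbf I\|\le\rho_N$.

**(G2)** *For every non-zero $\mathbf r$ in the column space of $\mathbf B$ and every $\theta\ge0$,*
$$\#\{j\in[N]:|\mathbf a_j^{\mathsf T}\mathbf r|\ge\theta\}\le13\,\ell N\exp\left(-\min\left\{\ell,\frac{M\theta^2}{2\|\mathbf r\|^2}\right\}\right).$$

**(G3)** $\max_j|\|\mathbf a_j\|^2-1|\le\rho_N$, *and* $(K/N)^2\|\mathbf A^{\mathsf T}\mathbf A_{|\mathcal I}\mathbf 1\|^2\le\rho_NK$ *whenever* $|\mathcal I|\le K$.

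### A. Proof of Lemma 1

An $M\times n$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries has largest singular value at most $1+\sqrt{n/M}+a$ and, if $n\le M$, smallest singular value at least $1-\sqrt{n/M}-a$, except with probability $2e^{-Ma^2/2}$ [19]. This gives (G1), and also $\|\mathbf A\|^2\le C(1+N/M)$.

For (G2), we use the relative Vapnik–Chervonenkis (VC) inequality [20, Theorem 5.1] with Sauer's bound. Take $n$ i.i.d. points with law $P$ and empirical law $P_n$, and a class of sets of VC dimension $v\le n$. With probability at least $1-4e^{-K}$, every set in the class satisfies
$$P_n-P\le2\sqrt{P_n\Lambda/n},\qquad \Lambda=v\ln(2en/v)+K.$$
In particular, $nP_n\le2nP+4\Lambda$.

Condition on $\mathbf B$. Apply this inequality to the projections of the $N-K$ columns outside $\mathcal S$ onto the column space of $\mathbf B$, with the class of half-spaces. Here $v=K+p+2$, so $4\Lambda\le5K\ell$. The half-space $\{\mathbf a:\mathbf a^{\mathsf T}\mathbf r\ge\theta\}$ has probability at most $\frac12e^{-M\theta^2/(2\|\mathbf r\|^2)}$. Counting both signs and the $K$ support columns gives at most
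$$2Ne^{-M\theta^2/(2\|\mathbf r\|^2)}+11K\ell$$
indices. Since $K=Ne^{-\ell}$, (G2) follows.

The first part of (G3) follows from the chi-square tail bound and $\ln N=o(M)$. For the second part,
$$\|\mathbf A^{\mathsf T}\mathbf A_{|\mathcal I}\mathbf 1\|\le\|\mathbf A^{\mathsf T}\mathbf A\mathbf 1\|+\|\mathbf A\|^2\sqrt K,\qquad \mathbb E\|\mathbf A^{\mathsf T}\mathbf A\mathbf 1\|^2=N\left(1+\frac{N+1}M\right).$$
After multiplication by $K/N$, both terms in the first bound are $o(\sqrt K)$ in probability. ∎

### B. Proof of Theorem 1

Condition on the $\beta_i$. The two lists $(\xi_i)$ and $(\beta_i)$ are bounded and have the same limiting empirical distribution. Matching them in sorted order, we may relabel the signal so that $\sum_i(\xi_i-\beta_i)^2=o(K)$. Now fix an outcome in $\mathcal G$, with $p=0$, so that only the ranks are random.

Fix a small $\delta>0$, and divide $[-1,1]$ into at most $3/\delta$ cells of length at most $\delta$. Put $k_t=\lceil tK\rceil$. At iteration $k\le k_t$, call a label $i\le k_t$ *available* if $\pi(i)$ has not been selected and $\beta_i$ lies in the cell of $\beta_k$. The iteration is *correct* if it selects the position of an available label.

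After $k-1$ correct iterations, the number $n_k$ of available labels does not depend on the history. For a cell containing $m$ of $\beta_1,\dots,\beta_{k_t}$, it takes the values $m,m-1,\dots,1$. The multinomial theorem therefore gives
$$\prod_{k\le k_t}n_k\ge k_t!\,(\delta/3)^{k_t}\ge K^{k_t}(\delta/3e)^K.\tag{5}$$

Suppose that the first $k-1$ iterations are correct. Then $\mathbf r=\mathbf B\mathbf u$, where the last coordinate of $\mathbf u$ is $\sqrt{K\eta_N}$. For an unselected label, $u_i=\xi_i$. For a label selected at iteration $k'$, $u_i=\xi_i-\beta_{k'}$. The unselected labels have the same cell counts as $\{k,\dots,K\}$. Hence (G1) gives
$$\|\mathbf r\|^2\le K(\tau_k+C\delta),\qquad \tau_k:=\eta+\frac1K\sum_{i\ge k}\beta_i^2,\tag{6}$$
and
$$\sum_{i\text{ unselected}}(\mathbf a_{\pi(i)}^{\mathsf T}\mathbf r-\beta_i)^2=o(K).\tag{7}$$
By (G3) and $c_k\le2K/N$, either version of the proxy satisfies
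$$\left|\frac{\gamma_j^{(k)}(\beta_k)}{|\beta_k|}+\frac{|\beta_k|}2-\operatorname{sgn}(\beta_k)\,\mathbf a_j^{\mathsf T}\mathbf r\right|\le\delta\tag{8}$$
for all but $o(K)$ indices $j$. These estimates are uniform over $k$ and over all correct histories.

By (7) and (8), there is a sequence $\rho_N'\to0$ such that all but $\rho'_NK$ available labels satisfy
$$\gamma_{\pi(i)}^{(k)}(\beta_k)/|\beta_k|+|\beta_k|/2\ge|\beta_k|-3\delta.$$
An index ranked at or above such a label either violates (8) or has $|\mathbf a_j^{\mathsf T}\mathbf r|\ge(|\beta_k|-4\delta)_+$. By (G2) and (6), the rank $b$ of the label therefore satisfies
$$K+b\le Ke^{\ell(e_k+C\delta)},\qquad e_k:=\left(1-\alpha\beta_k^2/\tau_k\right)_+.$$

The normalizing sum of the rank distribution is at most $\ln(1+N/K)\le\ell+1$. If $n_k\ge2\rho_N'K$, iteration $k$ is thus correct with probability at least
$$\frac{n_k}{2(\ell+1)K}\,e^{-\ell(e_k+C\delta)}.$$
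The condition $n_k\ge2\rho_N'K$ fails at only $o(K)$ iterations. For these, $K+b\le2N$ gives the lower bound $n_ke^{-\ell}/(2(\ell+1)K)$.

Bounded convergence of the quantile functions yields $K^{-1}\sum_{k\le k_t}e_k\to E(t)$. Multiplying the bounds and using (5), one run has $k_t$ correct iterations with probability at least
$$\exp\{-K\ell\,(E(t)+C\delta+o(1))\}.$$
For small enough $\delta$, $L$ times this probability tends to infinity. With probability tending to one, some run therefore selects all of $\pi([k_t])$. Its distortion is at most $D(t)+o(1)$, and for $t=1$ it outputs $\mathcal S$. ∎

## IV. Asymptotic Analysis for Arbitrary List Decoders

We first give three technical lemmas. The first computes the likelihood of everything a run has seen.

**Lemma 2.** *Let $\bar{\mathbf A}$ have $M$ rows and i.i.d. $\mathcal N(0,1/M)$ entries. For a fixed vector $\mathbf u$ and $\tau>0$, let $\mathbf y$ be $\bar{\mathbf A}\mathbf u$ plus independent $\mathcal N(0,K\tau\mathbf I/M)$ noise. Let the transcript $\mathcal T$ consist of $\mathbf y$ and the answers to a deterministic adaptive sequence of queries to $\bar{\mathbf A}$. Let $V$ and $W$ be the spans of the right and left queries, and suppose that $\mathbf y\in W$ and $\bar{\mathbf A}V\subseteq W$. With respect to a measure that does not depend on $(\mathbf u,\tau)$, the density of $\mathcal T$ is*
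$$f=\tau^{-M/2}\exp\left(-\frac{M\|\mathbf P_W(\mathbf y-\bar{\mathbf A}\mathbf u)\|^2}{2K\tau}\right)\left(1+\frac{\|\mathbf P_V^\perp\mathbf u\|^2}{K\tau}\right)^{-(M-\dim W)/2}.\tag{9}$$

*Proof:* Take as reference the product of the law of $\bar{\mathbf A}$ and Lebesgue measure for $\mathbf y$. Up to a constant, the joint density is $\tau^{-M/2}\exp(-M\|\mathbf y-\bar{\mathbf A}\mathbf u\|^2/(2K\tau))$. We need its conditional expectation given $\mathcal T$.

Given $\mathbf y$ and the earlier answers, each new answer is a fixed linear function of a Gaussian matrix. By induction, conditionally on $\mathcal T$, the unobserved block $\mathbf P_W^\perp\bar{\mathbf A}\mathbf P_V^\perp$ is distributed as the same block of an independent copy of $\bar{\mathbf A}$. Thus $\mathbf P_W(\mathbf y-\bar{\mathbf A}\mathbf u)$ is determined by $\mathcal T$, while
$$\mathbf P_W^\perp(\mathbf y-\bar{\mathbf A}\mathbf u)=-\mathbf P_W^\perp\bar{\mathbf A}\mathbf P_V^\perp\mathbf u\sim\mathcal N\left(0,\|\mathbf P_V^\perp\mathbf u\|^2\,\mathbf P_W^\perp/M\right).$$
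Integrating this Gaussian vector gives (9). ∎

The second lemma says that a small subspace can single out only a few index sets. For fixed $\delta>0$ and $\Gamma\ge1$, let $\mathcal H(V)$ be the family of all subsets of the sets
$$\{j:|v_j|\ge\delta\},\qquad \mathbf v\in V,\quad\|\mathbf v\|^2\le\Gamma K.$$

**Lemma 3.** *If $Q=o(M)$, then $|\mathcal H(V)|\le e^{o(K\ell)}$, uniformly over subspaces $V\subseteq\mathbb R^N$ of dimension at most $Q+1$.*

*Proof:* Fix $\kappa>0$. The ball of radius $\sqrt{\Gamma K}$ in $V$ has a $\kappa\sqrt K$-net with at most $(1+2\sqrt\Gamma/\kappa)^{Q+1}=e^{o(K\ell)}$ points. Let $\mathbf v'$ be the net point nearest to $\mathbf v$. At most $4\Gamma K/\delta^2$ indices have $|v'_j|\ge\delta/2$, and at most $4\kappa^2K/\delta^2$ other indices have $|v_j|\ge\delta$.

There are at most $\sum_{i\le m}N^i/i!\le e^{m\ell+K}$ subsets of $[N]$ of size at most $m$. Hence $\ln|\mathcal H(V)|\le(4\kappa^2/\delta^2+o(1))K\ell$, and $\kappa$ is arbitrary. ∎

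The third lemma says that decreasing magnitude is the cheapest order in which to find the components. For a label set $I\subseteq[K]$, define the remaining interference and noise level
$$\tau_I=\eta_N+\frac1K\sum_{i\notin I}\xi_i^2 .$$

**Lemma 4.** *Fix $\tau_*>\eta$. Build a set $I$ with $\tau_I\le\tau_*$ by adding labels in any order, and let $\tau^{(i)}$ be the level just before $i$ is added. Uniformly over $I$ and the order,*
$$\frac1K\sum_{i\in I}\left(1-\frac{\alpha\xi_i^2}{\tau^{(i)}}\right)_+\ge H(\tau_*)-o(1),\qquad H(\tau_*):=\int_{\{u:\,\tau(u)>\tau_*\}}\left(1-\frac{\alpha w(u)}{\tau(u)}\right)_+du.$$

*Proof:* We use the identity
$$\left(1-\alpha\xi^2/\tau\right)_+=\xi^2\int_0^\infty\mathbb I\{\tau>\alpha/\theta\}\,\mathbb I\{\xi^2<1/\theta\}\,d\theta.\tag{10}$$
Put $\lambda_\theta=\max(\alpha/\theta,\tau_*)$. The labels in $I$ with $\tau^{(i)}>\lambda_\theta$ have total energy at least $K(\tau_\emptyset-\lambda_\theta)$. Removing those with $\xi_i^2\ge1/\theta$, we bound the left side of the claim from below by
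$$\int_0^\infty\Big(\tau_\emptyset-\lambda_\theta-\frac1K\sum_{i\in[K]}\xi_i^2\,\mathbb I\{\xi_i^2\ge1/\theta\}\Big)_+d\theta.$$
This depends on neither $I$ nor the order. The integrand converges for almost every $\theta$, so by Fatou's lemma the lower limit is at least
$$\int_0^\infty\Big(\tau(0)-\lambda_\theta-\int_{\{w\ge1/\theta\}}w(u)\,du\Big)_+d\theta.$$
Both $\{u:\tau(u)>\lambda_\theta\}$ and $\{u:w(u)\ge1/\theta\}$ are initial intervals. The last integrand is therefore the integral of $w$ over the first set minus the second. By (10), its integral in $\theta$ is $H(\tau_*)$. ∎

We can now state the converse.

**Theorem 2.** *Let $0<t\le1$, $Q=o(M)$, and $\limsup\ln L/(K\ell)<E(t)$. There is an $\epsilon>0$ such that, for every sequence of $(L,Q)$ list decoders, with probability tending to one all candidates have distortion greater than $D(t)+\epsilon$.*

*Proof:* Fix a small $\epsilon>0$, and set
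$$\delta=\epsilon^2,\qquad k_0=\lfloor\epsilon K\rfloor,\qquad p=\lceil4/\epsilon\rceil,\qquad \Gamma=\big(1+\sqrt{p/\delta}\big)^2.$$
Condition on the seed and consider one run, with output $\hat{\mathcal S}$. We will prove, uniformly over runs, that
$$\mathbb P\big(\mathcal G\cap\{d(\hat{\mathcal S})\le D(t)+\epsilon\}\big)\le\exp\{-K\ell\,[H(\tau(t)+4\epsilon)-C\epsilon-o(1)]\}.\tag{11}$$
Since $\tau$ is strictly decreasing, $H(\tau(t)+4\epsilon)\to E(t)$ as $\epsilon\to0$. The event $\mathcal G$ is common to all runs, so a union bound then proves the theorem.

**Step 1: Dividing the run into stages.** Append $\mathbf 1_{\hat{\mathcal S}}$ as a right query, numbered $Q+1$. Let $V_s$ be the span of the right queries among the first $s$ queries. Note that $V_{s+1}$ is determined by $\mathbf y$ and the first $s$ answers.

Define the *closure* of a label set $I$ by repeatedly adding a label $i\notin I$ with $\alpha\xi_i^2>\tau_I$, until none remains. These components are strong enough to be detected, and we will not charge the run for them.

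For the analysis only, let $I_0$ be the closure of $\emptyset$. Start with $m=0$, $J=I_0$ and $s=1$, and repeat the following while $s\le Q+1$.

- If some member of $\mathcal H(V_s)$ contains the positions of at least $\delta K$ labels outside $J$, add these labels to $J$, stopping early if $|J\setminus I_m|$ reaches $k_0$. If there is no such member, increase $s$ by one.
- If $|J\setminus I_m|=k_0$, stage $m$ is complete. Set $J_m=J$ and $s_m=s-1$, and let $I_{m+1}$ be the closure of $J_m$. Begin stage $m+1$ with $J=I_{m+1}$ and the same $s$.

All choices are made by a fixed rule. Let $n\le2/\epsilon$ be the number of completed stages. For $m<n$, the following hold.

**(P1)** Every $i\notin I_m$ satisfies $\alpha\xi_i^2\le\tau_{I_m}$.

**(P2)** The set $\pi(J_m\setminus I_m)$ is a union of at most $1+1/\delta$ members of $\mathcal H(V_{s_m+1})$.

**(P3)** Every member of $\mathcal H(V_{s_m})$ contains the positions of fewer than $\delta K$ labels outside $J_m$.

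Property (P3) is trivial if $s_m=0$. Otherwise it held when $s$ moved past $s_m$, and $J$ has only grown since then.

At termination, $|J\setminus I_n|<k_0$, and $\hat{\mathcal S}\in\mathcal H(V_{Q+1})$ contains the positions of fewer than $\delta K$ labels outside $J$. Thus $d(\hat{\mathcal S})\le D(t)+\epsilon$ implies $\tau_{I_n}\le\tau(t)+4\epsilon$.

Apply Lemma 4 to $I_n$, in the order of its construction. Labels added by closure contribute zero. A label in $J_m\setminus I_m$ contributes at most $1-\alpha\xi_i^2/\tau_{I_m}$, by (P1) and $\tau^{(i)}\le\tau_{I_m}$. Hence
$$\sum_{m<n}\ \sum_{i\in J_m\setminus I_m}\left(1-\frac{\alpha\xi_i^2}{\tau_{I_m}}\right)\ge K\,[H(\tau(t)+4\epsilon)-o(1)].\tag{12}$$

Call $n$ and $(I_m,J_m,s_m)_{m<n}$ the *pattern*. It records labels rather than positions, so the number of patterns is $e^{o(K\ell)}$. It suffices to prove (11) jointly with the occurrence of one fixed pattern satisfying (P1) and (12). If $n=0$, this is immediate from (12). Otherwise, put $I_m'=I_{m+1}$ for $m<n-1$, and $I'_{n-1}=[K]$.

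**Step 2: Reference models and transcripts.** For $I\subseteq[K]$, let $\mathbf x^I$ keep only the components of $\mathbf x$ with labels in $I$, and put $\mathbf z^I=\mathbf y-\mathbf A\mathbf x^I$. Let $\bar{\mathbf A}=[\mathbf A,\mathbf g_1,\dots,\mathbf g_p]$, and pad vectors in $\mathbb R^N$ with zeros.

Let $\mathbb P_I$ be the model in which $\bar{\mathbf A}$ and $\pi$ have their usual law, and $\mathbf z^I$ is independent $\mathcal N(0,K\tau_I\mathbf I/M)$ noise. Then $\mathbb P_{[K]}=\mathbb P$.

A *probe* of $I$ is the right query $\mathbf x^I+\sqrt{\delta K}\,\mathbf e$, where $\mathbf e$ is the coordinate vector of an auxiliary column $\mathbf g$ reserved for that probe. Subtracting its answer from $\mathbf y$ gives
$$\mathbf r^I=\mathbf z^I-\sqrt{\delta K}\,\mathbf g.$$
Let the transcript $\mathcal T_m$ contain:

- $\mathbf y$ and the answers to the first $s_m$ queries of the run, submitted to $\bar{\mathbf A}$;
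- the answers to the probes of $I_0,J_0,\dots,I_m,J_m$;
- the products of $\bar{\mathbf A}^{\mathsf T}$ with $\mathbf y$ and with the answer to each right query above.

The run does not see the added information. For fixed $\pi$, these transcripts are nested, and $\mathcal T_m$ uses $\pi$ only on $J_m$. Lemma 2 applies to $\mathcal T_m$ with $\dim W\le Q+p+1=o(M)$. For fixed $\pi$, its density $f_I$ under $\mathbb P_I$ therefore satisfies
$$\frac2M\ln f_I=-\frac{\|\mathbf P_W\mathbf z^I\|^2}{K\tau_I}-\ln(\tau_I+h_I)+o(1),\qquad h_I:=\frac{\|\mathbf P_V^\perp\mathbf x^I\|^2}{K}.\tag{13}$$

**Step 3: Bounding the likelihood ratio.** Suppose that $\mathcal G$ holds and the fixed pattern occurs. Abbreviate $(I_m,J_m,I'_m)$ to $(I,J,I')$. We first show that
$$h_{I'}\ge\tau_J-\tau_{I'}-3\delta.\tag{14}$$

Write $\mathbf P_V\mathbf x^{I'}$ as a vector $\mathbf v\in V_{s_m}$ plus a combination of the probes with coefficients $b_l$. The auxiliary coordinates give $\delta K\sum_lb_l^2\le\|\mathbf x^{I'}\|^2\le K$. The first $N$ coordinates then give
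$$\|\mathbf v\|\le\sqrt K\Big(1+\sum_l|b_l|\Big)\le\sqrt{\Gamma K}.$$
By (P3), $|v_{\pi(i)}|<\delta$ for all but at most $\delta K$ labels $i\in I'\setminus J$. The probes vanish at these positions. The corresponding coordinate of $\mathbf P_V^\perp\mathbf x^{I'}$ is therefore $\xi_i-v_{\pi(i)}$, whose square is at least $\xi_i^2-2\delta$. Summing proves (14).

The probe of $I$ gives $h_I\le\delta$. Since $\mathbf r^J\in W$, (G1) gives
$$\|\mathbf P_W\mathbf z^I\|^2\le K(\tau_I+o(1)),\qquad \|\mathbf P_W\mathbf z^{I'}\|^2\ge\frac{\langle\mathbf r^J,\mathbf z^{I'}\rangle^2}{\|\mathbf r^J\|^2}=K\left(\frac{\tau_{I'}^2}{\tau_J+\delta}+o(1)\right).$$
Substituting these estimates into (13),
$$\frac2M\ln\frac{f_{I'}}{f_I}\le1-\frac{\tau_{I'}}{\tau_J}+\ln\frac{\tau_I}{\tau_J}+C\delta\le\frac{\tau_I-\tau_{I'}}{\tau_J}+C\delta.$$
Since $M\sim2\alpha K\ell$, this gives
$$\ln\frac{f_{I'}}{f_I}\le\ell\sum_{i\in I'\setminus I}\frac{\alpha\xi_i^2}{\tau_J}+C\delta K\ell.\tag{15}$$

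Next, define $\mathcal C_i=\{j\in[N]:|\mathbf a_j^{\mathsf T}\mathbf r^J|\ge|\xi_i|-\delta\}$. By (G1), $\sum_{i\notin J}(\mathbf a_{\pi(i)}^{\mathsf T}\mathbf r^J-\xi_i)^2=o(K)$. Together with (G2), this yields
$$\pi(i)\in\mathcal C_i\quad\text{for all but at most }\delta K\text{ labels }i\in I'\setminus J,\tag{16}$$
$$|\mathcal C_i|\le N\exp\left(-\ell\min\{1,\alpha\xi_i^2/\tau_J\}+C\delta\ell\right)\quad\text{for all }i.\tag{17}$$

Define $\mathcal A_m$ as the event that (P2), (15), (16) and (17) hold, without requiring $\mathcal G$ or the occurrence of the pattern. For fixed $\pi$, this event is determined by $\mathcal T_m$. As a function of $(\bar{\mathbf A},\mathbf y,\pi)$, it uses $\pi$ only on $I'_m$. We have shown that $\mathcal G$ and the occurrence of the pattern together imply $\mathcal A_0\cap\dots\cap\mathcal A_{n-1}$.

**Step 4: Removing one stage at a time.** Let $\mathcal B_m=\mathcal A_0\cap\dots\cap\mathcal A_{m-1}$, with $\mathcal B_0$ the sure event. For fixed $\pi$, the event $\mathcal B_{m+1}$ is determined by $\mathcal T_m$, and (15) holds on it. Changing measure and then averaging over $\pi$,
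$$\mathbb P_{I'}(\mathcal B_{m+1})\le\exp\Big(\ell\sum_{i\in I'\setminus I}\frac{\alpha\xi_i^2}{\tau_J}+C\delta K\ell\Big)\,\mathbb P_I(\mathcal B_m\cap\mathcal A_m).\tag{18}$$

Under $\mathbb P_I$, condition on $\bar{\mathbf A}$, $\mathbf y$ and the positions of the labels in $I$. This determines $\mathcal B_m$ and $V_{s_m+1}$, while the other positions remain a uniform injection into the unused indices. By Lemma 3, (P2) has conditional probability at most
$$e^{o(K\ell)}\left(\frac K{N-K}\right)^{k_0}=e^{-k_0\ell+o(K\ell)}.$$

Condition further on the positions of the labels in $J$, which determines the sets $\mathcal C_i$. There are at most $2^K$ choices of the exceptional labels in (16). Exposing the other positions in turn, each falls in its set with probability at most $|\mathcal C_i|/(N-K)$. When (17) holds, (16) thus has conditional probability at most
$$\exp\Big(-\ell\sum_{i\in I'\setminus J}\min\{1,\alpha\xi_i^2/\tau_J\}+C\delta K\ell\Big).$$

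Combining these bounds with (18) gives $\mathbb P_{I'}(\mathcal B_{m+1})\le e^{-\ell\Delta_m}\,\mathbb P_I(\mathcal B_m)$, where
$$\Delta_m=\sum_{i\in J\setminus I}\left(1-\frac{\alpha\xi_i^2}{\tau_J}\right)-\sum_{i\in I'\setminus J}\left(\frac{\alpha\xi_i^2}{\tau_J}-1\right)_+-C\delta K.$$
We have $0\le\tau_I-\tau_J\le\epsilon$ and $\tau_J\ge\eta/2$. Replacing $\tau_J$ by $\tau_I$ changes each summand by at most $C\epsilon$, and it makes the second sum vanish by (P1). Hence
$$\Delta_m\ge\sum_{i\in J_m\setminus I_m}\left(1-\frac{\alpha\xi_i^2}{\tau_{I_m}}\right)-C\epsilon|I'_m\setminus I_m|-C\delta K.$$

Apply the resulting inequality for $m=n-1,\dots,0$, starting from $\mathbb P_{[K]}=\mathbb P$. We obtain $\mathbb P(\mathcal B_n)\le\exp(-\ell\sum_m\Delta_m)$. The sets $I_m'\setminus I_m$ are disjoint and $n\delta\le2\epsilon$, so the error terms sum to at most $C\epsilon K$. Now (12) and the union bound over patterns prove (11). ∎

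Theorems 1 and 2 show that $E(t)$ is the optimal list exponent for distortion $D(t)$, for every query budget $2K+1\le Q=o(M)$. In particular, (2) is the optimal exponent for a list containing the exact support.

## V. Consequences for Greedy Algorithms

### A. Binary Sparse Signals

For $X=1$, we have $w=1$ and $\mathsf{SNR}\to1/\eta$, and $t$ is the recovered fraction of the support. Put $t_*=\min\{1,(1+\eta-\alpha)_+\}$. Then
$$E(t)=t-\alpha\ln\frac{1+\eta}{1+\eta-t}\quad(t\le t_*),\qquad E(t)=E(t_*)\quad(t\ge t_*).$$
When $0<t_*<1$, the recoverable fraction grows continuously with the list exponent up to $t_*$ and then jumps to one. For $\eta\le\alpha\le1+\eta$,
$$E(1)=1+\eta-\alpha-\alpha\ln\frac{1+\eta}{\alpha}.\tag{19}$$

In our notation, the limiting potential of [2, Eq. (31)] is $F(s)=\min(1,s)+\alpha\phi(\eta s/\alpha)$, with $\phi(x)=x-1-\ln x$. Substitution shows that (19) equals its barrier height $F(1)-F(\alpha/(1+\eta))$.

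**Corollary 1.** *Let $X=1$ and $\liminf\ln L/(K\ell)>E(1)$. Outside an event of vanishing probability, the final estimate of Algorithm 1 is correct whenever the vector-wise MAP estimate is correct. If also $\alpha\ln(1+1/\eta)>1$, the final estimate contains all but $o(K)$ support indices with probability tending to one.*

*Proof:* The MAP estimate minimizes the residual over all $K$-subsets, and by Theorem 1 the list contains $\mathcal S$. This proves the first claim.

The second is a standard union bound; compare [21]. Condition on $\mathbf B$ satisfying (G1). For a $K$-set $\mathcal S'$ with $|\mathcal S\setminus\mathcal S'|=uK$, Gaussian integration over the columns in $\mathcal S'\setminus\mathcal S$ gives
$$\mathbb E\exp\left(\frac{\|\mathbf z\|^2-\|\mathbf y-\mathbf A\mathbf 1_{\mathcal S'}\|^2}{2\sigma^2}\right)=(1+u/\eta)^{-M/2}e^{o(M)}.$$
This bounds the probability that $\mathcal S'$ has residual at most $\|\mathbf z\|$. There are at most $e^{uK\ell+O(K)}$ such sets. By concavity,
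$$u-\alpha\ln(1+u/\eta)\le u\,[1-\alpha\ln(1+1/\eta)].$$
The total probability over $u\ge\epsilon$ therefore vanishes for every $\epsilon>0$. ∎

Only the best candidate so far needs to be stored. Algorithm 1 thus matches the success probability of exhaustive MAP search, up to $o(1)$, in time $\binom NK^{E(1)+o(1)}$ and polynomial memory.

### B. Advanced Greedy Algorithms

**Corollary 2.** *If $\alpha<\operatorname{ess\,sup}_{u<t}\tau(u)/w(u)$, then every decoder with $Q=o(M)$ and $\ln L=o(K\ell)$ attains distortion $D(t)$ with vanishing probability. In particular, for binary signals with $\alpha<1+\eta$, all its candidates contain only $o(K)$ support indices, with probability tending to one.*

*Proof:* The first assumption gives $E(t)>0$, and the second gives $E(t)>0$ for every $t>0$. Apply Theorem 2. ∎

The corollary covers OMP, and it covers AMP and iterative thresholding with $o(M)$ iterations. It also covers $o(\ell)$ iterations of compressive sampling matching pursuit (CoSaMP), of subspace pursuit, and of the nominal versions of their B-MAP variants in [1], since each iteration uses $O(K)$ products. It remains true if the decoder receives $o(K\ell)$ bits of arbitrary advice, because a list can try every advice string.

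The condition $Q=o(M)$ cannot be replaced by $Q=M$. One run could then read $\mathbf A$ and search exhaustively, which recovers almost all of a binary support once $\alpha\ln(1+1/\eta)>1$.

## VI. Numerical Results

The values below are evaluations of the asymptotic formula (3), not simulations.

**Binary sparse signal.** The table gives the optimal exponent at the information-theoretic threshold $\alpha=1/\ln(1+\mathsf{SNR})$. Exhaustive search has exponent $1$.

| SNR | $\alpha$ | $M$ relative to the AMP threshold | $E(1)$ |
|---|---|---|---|
| 0 dB | 1.443 | 0.72 | 0.086 |
| 10 dB | 0.417 | 0.38 | 0.278 |
| 20 dB | 0.217 | 0.21 | 0.460 |
| 30 dB | 0.145 | 0.14 | 0.576 |

**Random sparse signal.** Let $X$ equal $1$ or $1/3$ with equal probability, and take $\eta=0.01$ and $\alpha=0.4$. The integrand in (3) is positive on two intervals, approximately $(0,0.166)$ and $(0.5,0.69)$. They contribute $0.027$ and $0.035$. A run must cross both barriers, and the optimal exponent is their sum, $0.062$.

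## VII. Conclusion

We determined the list exponent for sparse support recovery from vector correlations, for every bounded distribution of the non-zero values and every distortion level. Sampling from the B-MAP ranking attains it with $O(K)$ products per run, and no rule with $o(M)$ products per run improves on it.

The converse concerns the model of Definition 1 and is not a lower bound on the running time of general algorithms. That model does not supply exact column norms, although Theorem 1 holds with or without them. It also excludes unrestricted communication between runs, as used in stack decoding. A natural next question is whether comparing runs between barriers reduces the exponent from the sum of the barrier heights to the largest net rise of the potential.
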